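# ADAM GENERALIZES ROBUSTLY IN DEEP GCNS WHERE GRADIENT DESCENT DOES NOT: SHARP DEPTH THRESHOLDS AND LABEL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds for deep graph convolutional networks (GCNs) deteriorate with depth and are worse for Adam than for gradient descent. We prove that the true adversarial error can behave in the opposite way on both counts. We study linear vanilla and residual GCNs with learned node embeddings on a two-community regular block model with $N$ nodes. Above an explicit depth threshold, Adam needs one labeled node to classify every node correctly under edge perturbations. This threshold is sharp. Gradient descent on the clean graph has a strictly larger threshold, and we determine the exponent of its label complexity at every logarithmic depth. With too few labels, one inserted edge of vanishing weight per target defeats it on half of the nodes, for every loss, step size, and stopping time. Residual connections make the separation nearly maximal. For every $\delta>0$ and large constant degree $d$, Adam with one label withstands $\Omega(d)$ edge edits, while gradient descent with $N^{1-\delta}$ labels withstands no positive budget. For nonlinear GCNs trained with Adam, we obtain an adversarial generalization bound at logarithmic depth that allows layer norms above one.

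## 1 INTRODUCTION

Deep GCNs are usually trained with Adam, and their predictions can be attacked by editing the graph. Anonymous (2026) bound the resulting adversarial generalization gap through algorithmic stability. Their bound contains a term that is absent for SGD, and it grows doubly exponentially with depth. They leave open when accuracy actually deteriorates. An upper bound also cannot show whether the choice of optimizer matters.

We show that it can decide between needing one label and needing $N^{1-\delta}$. In a deep GCN, the gradient from a labeled node has two parts. A flat part extends over the whole graph and carries the community signal. A peak remains near the labeled node. Over a range of depths, the peak is negligible in $\ell_1$ but dominant in $\ell_2$. Adam normalizes each coordinate and removes the peak. Gradient descent keeps it, and an attacker can route it to a test node through one edge.

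We make this precise by answering three questions. **(Q1) Optimizer.** At what depth, and with how many labels, does each optimizer generalize robustly? **(Q2) Residual Paths.** Do shortcuts narrow or widen the difference? **(Q3) Homophily.** How do the thresholds depend on the community structure?

**Contributions.**

- **A Sharp Threshold for Adam.** We find the depth at which Adam attains zero adversarial error from one label (Theorem 1). The guarantee covers sampled and full-batch updates, with or without adversarial training.
- **The Label Complexity of Gradient Descent.** We prove upper and lower bounds with matching exponents (Theorem 2). The lower bound extends to all rotation-equivariant learners.
- **A Nearly Maximal Separation.** For residual GCNs, the two label complexities are $1$ and $N^{1-O(1/\log d)}$ (Corollary 1).
- **Nonlinear Networks.** We bound the adversarial gap of nonlinear GCNs under Adam, with no smoothness assumption and no dependence on Adam's numerical constant (Theorem 3).

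## 2 RELATED WORK

**Adversarial generalization of GCNs.** Stability bounds are known for GCNs (Verma & Zhang, 2019), for adversarial training (Xiao et al., 2022), and for their combination under SGD (Cao et al., 2025) and Adam (Anonymous, 2026). Sun & Lin (2024) and Liang et al. (2026) give PAC-Bayesian bounds. These are upper bounds on a generalization gap. We know of no earlier separation between optimizers under structural attacks.

**Optimizer geometry.** Adam can generalize worse than gradient descent (Wilson et al., 2017) or better (Vasudeva et al., 2025), and it is biased toward $\ell_\infty$ margins (Zhang et al., 2024). The closest idea is due to Faghri et al. (2021), who relate an optimizer's implicit norm to robustness against input perturbations in the dual norm. Our attacker changes the filter in every layer, and our guarantees concern unlabeled nodes. Lower bounds from rotation equivariance appear in Ng (2004) and Li et al. (2021). There the learner fails on clean data, whereas here it can have vanishing clean error. Peaks at labeled nodes are familiar in Laplacian learning (Nadler et al., 2009), where $\ell_p$ penalties can remove them (El Alaoui et al., 2016).

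**Depth and mixing.** Oono & Suzuki (2020) prove $\ell_2$ contraction for deep GCNs, and Baranwal (2026) studies the statistical value of depth on sparse graphs. Lubetzky & Peres (2016) determine the $L^p$ mixing times of Ramanujan graphs. Our propagation estimates adapt their decomposition into non-backtracking walks. The view of a residual network as a sum over paths comes from Veit et al. (2016).

## 3 PRELIMINARIES

### 3.1 Graph Model and Propagation Rates

The graph has $N$ nodes, adjacency matrix $A$, and two equal communities with labels $y\in\{\pm1\}^N$. Each node has $d_{\rm in}$ neighbors in its own community and $d_{\rm out}\ge1$ in the other, counted with multiplicity (cf. Brito et al., 2016). Write $d=d_{\rm in}+d_{\rm out}\ge3$ and $b=d-1$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\mathbf 1,y\}$.

For a weighted adjacency matrix $A'$, let $D'$ be the diagonal matrix of row sums of $A'+I$. The filter is
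$$P(A')=(1-\alpha)I+\alpha D'^{-1}(A'+I),\qquad 0<\alpha\le1 .$$
The case $\alpha=1$ is the vanilla GCN. For $\alpha<1$ it is, up to scale, a linear residual layer with branch weight $\alpha/(1-\alpha)$. The clean filter is $P=\psi(A)$, where $\psi(x)=1-\alpha+\alpha(1+x)/(d+1)$.

For $\theta\in[0,\frac12]$, define
$$\lambda_c=\psi(d_{\rm in}-d_{\rm out}),\qquad \lambda(\theta)=\psi(b^\theta+b^{1-\theta}),\qquad \kappa(\theta)=\lambda(\theta)/\lambda_c .$$
We abbreviate $\lambda=\lambda(\frac12)$, $\kappa=\kappa(\frac12)$, and $\rho=1/\lambda_c$. Thus $Py=\lambda_cy$, and $\lambda$ is the spectral radius of the filter on the $d$-regular tree. The two rates that govern our results are
$$J_{\rm GD}=2\log\frac1\kappa,\qquad J_{\rm Ad}=\max_{0<\theta\le1/2}\ \frac1\theta\log\frac1{\kappa(\theta)} .$$
The first is the value of the second expression at $\theta=\frac12$. Since $\kappa'(\frac12)=0$, we have $J_{\rm Ad}>J_{\rm GD}$ whenever $\kappa<1$.

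The network has one-hot features, so its first layer is a trainable embedding $w\in\mathbb R^N$. Linear propagation of learned embeddings is also the basis of LightGCN (He et al., 2020). With $C=I-\mathbf 1\mathbf 1^\top/N$, the centered scores at depth $K$ are
$$f_w^{A'}=\rho^K\,C\,P(A')^K w .$$
The prediction is the sign of the score. The clean feature vector $\varphi_v$ of node $v$ is defined by $f_w^A(v)=\langle\varphi_v,w\rangle$.

### 3.2 Adversarial Error and Optimizers

**Structural attacks.** The threat set $\Delta_r$ consists of the symmetric nonnegative matrices $A'$ with $\sum_{u,v}|A'_{uv}-A_{uv}|\le2r$. It allows $r$ edge insertions or deletions anywhere in the graph, and it allows fractional weights. The adversarial error is
$$\mathrm{Err}_r(w)=\frac1N\,\#\{v:\ y(v)f_w^{A'}(v)\le0\text{ for some }A'\in\Delta_r\}.$$

**Adam.** Let $g_t$ be the gradient of the mean logistic loss on a nonempty batch of labeled nodes. From $w_0=m_0=q_0=0$, Adam (Kingma & Ba, 2015) performs $T\ge1$ coordinatewise updates
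$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad q_t=\beta_2q_{t-1}+(1-\beta_2)g_t^2,$$
$$w_t=w_{t-1}-\eta\,\frac{m_t/(1-\beta_1^t)}{\sqrt{q_t/(1-\beta_2^t)}+\varepsilon_0}.$$
If $\beta_1^2<\beta_2$, Cauchy–Schwarz gives the moment comparison in Equation (1) of Anonymous (2026). It implies
$$\|w_T-w_0\|_\infty\le c_\beta\eta T,\qquad c_\beta=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.\tag{1}$$

**Gradient descent and its relatives.** Given labeled nodes $v_1,\dots,v_n$, the *training span* is $\mathrm{span}\{\varphi_{v_i}\}$. It contains every iterate of gradient descent or SGD started at zero on the clean graph. This holds for every loss, step-size schedule, momentum, and weight decay.

A randomized learner with input $(\varphi_{v_i},y(v_i))_{i\le n}$ is *rotation-equivariant* if applying an orthogonal map to the feature vectors applies the same map to the law of its output. Gradient descent from an isotropic Gaussian initialization is an example.

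### 3.3 Assumptions

All limits are as $N\to\infty$, with $d_{\rm in},d_{\rm out},\alpha$ fixed.

**Assumption 1 (Graph).** *We have $d_{\rm in}-d_{\rm out}>2\sqrt b$ and $\|A(I-\Pi)\|_2\le2\sqrt b+o(1)$. For every $R$, at most $b^{2R}\log^2N$ nodes have a cycle in their ball of radius $R$.*

**Assumption 2 (Depth).** *$K=(k+o(1))\log N$ for a fixed $k>0$.*

**Assumption 3 (Adam).** *The coefficients $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$ are fixed, $T\le N^{o(1)}$, and $0<\varepsilon_0\le1/N$. The learning rate $\eta>0$ is arbitrary.*

The first condition in Assumption 1 says that $\kappa<1$. The other two hold with probability tending to one in the random model, for even $d_{\rm in}$. That model uses $d_{\rm in}/2$ uniform permutations inside each community and $d_{\rm out}$ uniform matchings between them, all independent.

Indeed, this graph is a random lift of a two-node multigraph. The new eigenvalues of a random lift lie within $o(1)$ of the spectrum of the universal cover (Bordenave & Collins, 2019, Theorem 2), which here is $[-2\sqrt b,2\sqrt b]$. For $b^{2R}\le N$, exploring a ball exposes $O(b^R)$ edges, and each closes a cycle with probability $O(b^R/N)$. Markov's inequality and a union bound over $R$ give the last condition.

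## 4 ROBUST GENERALIZATION THRESHOLDS FOR VANILLA AND RESIDUAL GCNS

Assumptions 1 and 2 are in force throughout. The proofs are in Appendices A–F.

### 4.1 The Depth Threshold under Adam

Call $\theta\in(0,\frac12)$ *admissible* if $\theta+k\log\kappa(\theta)<0$. An admissible value exists exactly when $k>1/J_{\rm Ad}$. The associated attack budget is
$$r(\theta)=\tfrac1{16}\big(b^\theta+b^{1-\theta}-2\sqrt b\big)>0 .$$

**Theorem 1 (Robust Generalization from One Label).** *Let Assumption 3 hold.*

*(i) Let $k>1/J_{\rm Ad}$ and let $\theta$ be admissible. For all large $N$, every nonempty training set, and every sequence of batches,*
$$\mathrm{Err}_{r(\theta)}(w_T)=0 .$$
*This remains true if, at every step, each example is evaluated on an arbitrary graph in $\Delta_{r(\theta)}$.*

*(ii) Let $k<1/J_{\rm Ad}$. If Adam is trained on the clean graph with one labeled node, then $\mathrm{Err}_r(w_T)\ge\frac12-o(1)$ for every fixed $r>0$.*

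Part (i) is deterministic, so it applies to any fixed transductive split.

### 4.2 Label Complexity under Gradient Descent

**Theorem 2 (Exact Label Exponent).** *Fix $a\in[0,1]$, and draw $n=\lfloor N^a\rfloor$ labeled nodes independently and uniformly.*

*(i) Let $a<1-kJ_{\rm GD}$ and fix $r>0$. With probability tending to one, every $w$ in the training span satisfies*
$$\mathrm{Err}_r(w)\ge\tfrac12-o(1).$$
*Every rotation-equivariant learner has expected adversarial error at least $\frac14-o(1)$. The attack on each target inserts at most one edge, of weight $o(1)$.*

*(ii) Let $a>1-kJ_{\rm GD}$. There is a fixed $r>0$ such that, with probability tending to one, a single full-batch gradient step from zero on the logistic loss has $\mathrm{Err}_r=0$.*

For $k<1/J_{\rm GD}$, the robust label complexity of gradient descent is therefore $N^{1+o(1)}(\lambda/\lambda_c)^{2K}$. In the nonempty window
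$$1/J_{\rm Ad}<k<1/J_{\rm GD},\tag{2}$$
it needs polynomially many labels, and Adam needs one.

**Remark 1 (Clean Accuracy Hides the Separation).** *In the window (2), one gradient step on one label already has clean error $o(1)$ (Appendix E). The difference between the optimizers appears under attack.*

### 4.3 The Role of Residual Paths and Homophily

For fixed $d$, both rates increase with the homophily $d_{\rm in}/d$. The window (2) exists at every homophily level for which the community eigenvalue exceeds the bulk spectrum. Its width depends strongly on the architecture.

**Corollary 1 (Nearly Maximal Separation for ResGCN).** *Fix $\alpha,\chi,\delta\in(0,1)$. For all large $d$ with $d_{\rm in}-d_{\rm out}\ge\chi d$, there is $k=O(1/\log d)$ for which both statements hold.*

- *Under Assumption 3, Adam with one label has zero error against $\chi d/40$ edge edits for all large $N$.*
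- *With $\lfloor N^{1-\delta}\rfloor$ random labels and probability tending to one, every vector in the training span has error at least $\frac12-o(1)$ against any fixed positive budget.*

**Remark 2 (Why Shortcuts Widen the Window).** *At depth $K=O(\log N/\log d)$, the path that takes every shortcut has weight $(1-\alpha)^K=N^{-O(1/\log d)}$. This is small compared with the total signal mass $\lambda_c^K$. However, it is concentrated on one node, while the signal is spread over $N$ nodes. It therefore outweighs the signal in the Euclidean geometry of gradient descent, but has little effect on Adam.*

### 4.4 Nonlinear GCNs under Adam

Now consider networks
$$h_j(v)=\phi_j\big((P(A')h_{j-1})(v)\big),\qquad j=1,\dots,K,$$
with scalar output. Each $\phi_j$ is an $L$-Lipschitz map between Euclidean spaces, with $L\ge1$ and $\phi_j(0)=0$. This includes ReLU layers whose trained weights have spectral norm at most $L$.

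We require only $\max_v\|h_0(v)\|\le N^{o(1)}$. By (1), Adam ensures this for $h_0=XW^0$ if the rows of $X$ have bounded $\ell_1$ norm and the first-layer width, its initial entries, and $\eta T$ are at most $N^{o(1)}$. The training loss, the input dimension, and $\varepsilon_0$ are arbitrary.

**Theorem 3 (Adversarial Generalization at Logarithmic Depth).** *Fix $L$ and $\theta\in(0,\frac12)$, and put $\gamma=L\lambda(\theta)$. Suppose that $\theta+k\log\gamma<0$ and $k\log L<1$. Let $\bar h_j^{\pm}$ be the community means of $h_j$ on the clean graph. Uniformly over these networks, all nodes $v$, and all $A'\in\Delta_r$ with $r\le r(\theta)$,*
$$\big|h_K^{A'}(v)-\bar h_K^{\,y(v)}\big|\ \le\ \Xi:=\frac{r}{4r(\theta)}\,\max_{j<K}\gamma^{K-j}\|\bar h_j^+-\bar h_j^-\|+o(1).$$
*Take any $1$-Lipschitz loss with values in $[0,1]$ and $n$ independent examples from any distribution on nodes and binary labels. The population and empirical adversarial risks then differ by at most $2\Xi+Z$, where $Z$ does not depend on the network and $\mathbb EZ\le n^{-1/2}$.*

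For $L=\rho$, the first hypothesis is the admissibility condition of Theorem 1. Both hypotheses hold in the setting of Corollary 1. Since $\gamma<1$, the contributions of early layers decay geometrically, although $L>1$.

## 5 CONCLUSION

In the model studied here, depth makes robust generalization possible, and the optimizer determines how much depth is needed. Gradient descent must wait until the peak at a labeled node is small in $\ell_2$. Adam needs it to be small only in $\ell_1$. Both thresholds are explicit functions of degree, homophily, and residual weight. With residual connections, the resulting difference in label complexity is nearly the size of the graph.

## LIMITATIONS

The results are asymptotic and concern two-community regular graphs with mean aggregation. We report no experiments. Theorems 1 and 2 use linear networks, one-hot features, and noiseless labels. Theorem 3 does not show that Adam fits the data in a nonlinear network. The lower bounds use fractional edge weights and do not cover adversarial training. The positive results bound the total edited weight and do not cover a full spectral ball.

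## A PROPAGATION ESTIMATES

Throughout, $N$ is large and $c>0$ denotes a constant depending only on fixed parameters. All estimates are uniform over nodes, embeddings, attacks, and layers $j\le2K$. Define the symmetric matrices
$$B_j=\rho^jP^j(I-\Pi),\qquad F_j=\rho^jCP^j=\frac{yy^\top}{N}+B_j .$$
Thus $\varphi_v=F_K(v,\cdot)$. By Assumption 1, $\|P(I-\Pi)\|_2\le\lambda_N$ for some $\lambda_N\to\lambda$. With $\kappa_N=\rho\lambda_N$,
$$\|B_j\|_2\le\kappa_N^j\le N^{o(1)}\kappa^j .\tag{3}$$

Let $p_j(\ell)$ be $\rho^j$ times the $j$-step transition probability of the filter between two nodes at distance $\ell$ in the $d$-regular tree. Then $p_j(\ell)\le\kappa^j$.

The function $G(\theta)=\theta+k\log\kappa(\theta)$ is strictly convex, with $G'(\frac12)=1$. Let $\theta_0<\frac12$ be its minimizer on $[0,\frac12]$, and put $\omega=G(\theta_0)$. Since $G(0)>0$, we have $\omega>0$ exactly when $k<1/J_{\rm Ad}$.

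**Lemma 1.** *For every node $v$:*

*(a) $\|B_j(v,\cdot)\|_1\le N^{\theta+o(1)}\kappa(\theta)^j$ for each $\theta\in[0,\frac12]$.*

*(b) $\|B_K(v,\cdot)\|_1\ge N^{\omega-o(1)}$.*

*(c) Suppose the ball of radius $R=\lfloor\frac14\log_bN\rfloor$ around $v$ is a tree. If $x$ is at distance $\ell\le2$ from $v$, then $|B_j(v,x)-p_j(\ell)|\le N^{-c}\kappa^j$.*

*Proof.* Let $M_\ell$ be the stochastic matrix that averages over non-backtracking walks of length $\ell$. Let $Z_j$ be the distance from the start after $j$ steps of the filter's walk on the tree. Projecting from the tree gives $P^j=\mathbb E\,M_{Z_j}$.

The non-backtracking recurrence gives, for $\ell\ge1$,
$$db^{\ell-1}M_\ell=b^{\ell/2}\big[U_\ell-b^{-1}U_{\ell-2}\big]\big(A/(2\sqrt b)\big),$$
where $U_\ell$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. We have $|U_\ell(x)|\le(\ell+1)e^{\ell\zeta}$ for $|x|\le\cosh\zeta$. Hence
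$$\|M_\ell(I-\Pi)\|_2\le(\ell+1)(1+o(1))^\ell b^{-\ell/2},\tag{4}$$
which is at most $N^{o(1)}b^{-\ell/2}$ for $\ell\le2K$.

We can write $Z_{j+1}=|Z_j+\xi_{j+1}|$, where the $\xi_j$ are independent. They equal $+1$ with probability $\alpha b/(d+1)$, equal $-1$ with probability $\alpha/(d+1)$, and are zero otherwise. Since $Z_j\ge\xi_1+\dots+\xi_j$,
$$\mathbb E\,b^{-\theta Z_j}\le(\mathbb E\,b^{-\theta\xi_1})^j=\lambda(\theta)^j .\tag{5}$$

(a) By (4), each row of $M_\ell(I-\Pi)$ has $\ell_1$ norm at most
$$\min\{2,\ N^{o(1)}(N/b^\ell)^{1/2}\}\le N^{o(1)}(N/b^\ell)^\theta .$$
Average over $\ell=Z_j$ and apply (5).

(b) Fix $\theta\in(\theta_0,\frac12)$, and tilt the law of each step by $b^{-\theta\xi}/\lambda(\theta)$. The tilted mean is $\bar\xi=-\lambda'(\theta)/(\lambda(\theta)\log b)>0$. With tilted probability bounded below, all partial sums are nonnegative and the last is within $K^{2/3}$ of $\bar\xi K$. On this event $Z_K$ equals the last sum. Put $\ell=\lceil\bar\xi K+K^{2/3}\rceil$ and $Q=\lambda(\theta)^Kb^{\theta\ell}$. Undoing the tilt gives
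$$\Pr(Z_K\le\ell)\ge N^{-o(1)}Q .$$
Moreover $b^\ell/N=N^{-G'(\theta)+o(1)}$, and $G'(\theta)>0$.

Let $\mathcal U$ be the ball of radius $\ell$ around $v$, so $|\mathcal U|\le3b^\ell$. We estimate $\mathbb E[M_{Z_K}(I-\Pi)\mathbf 1_{\mathcal U}(v)]$ in two parts.

On the event $b^{Z_K}\le N$, use $M_{Z_K}\mathbf 1_{\mathcal U}(v)\ge\mathbf 1\{Z_K\le\ell\}$ and $\Pi\mathbf 1_{\mathcal U}\le6b^\ell/N$. By (5), this event has probability at most $N^\theta\lambda(\theta)^K$. Its contribution is therefore at least
$$\Pr(Z_K\le\ell)-6Q(b^\ell/N)^{1-\theta}.$$
By (4) and (5), the complementary event contributes, in absolute value, at most
$$N^{o(1)}b^{\ell/2}N^{\theta-1/2}\lambda(\theta)^K=N^{o(1)}Q(b^\ell/N)^{1/2-\theta}.$$
Both errors are polynomially smaller than $Q$. Thus
$$\|B_K(v,\cdot)\|_1\ge N^{-o(1)}\rho^KQ=N^{G(\theta)-\theta G'(\theta)-o(1)} .$$
Let $\theta\downarrow\theta_0$ and use $\theta_0G'(\theta_0)=0$.

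(c) On the event $Z_j\le R$, the terms $M_{Z_j}(v,x)$ contribute exactly the tree probability $\rho^{-j}p_j(\ell)$. The terms containing $\Pi$ contribute at most $(2/N)\Pr(Z_j\le R)\le2b^{R/2}\lambda^j/N$. For small $s>0$, (4) and (5) bound the contribution of $Z_j>R$ by
$$N^{o(1)}b^{-sR}\lambda(\tfrac12-s)^j\le\lambda^jN^{-s/4+O(s^2)+o(1)},$$
since $\lambda'(\frac12)=0$. Take $s$ small and multiply by $\rho^j$. ∎

## B A ROBUSTNESS CERTIFICATE

For an attack $A'$, put $E=P(A')-P$ and $F'_j=\rho^jCP(A')^j$. Write $|\cdot|_{\max}$ for the largest absolute entry and $|\cdot|_{\rm sum}$ for the sum of absolute entries. Changing a row of $A+I$ by $x$ in $\ell_1$ changes the normalized row by at most $2x/(d+1)$. Hence
$$|E|_{\rm sum}\le\frac{4\alpha r}{d+1}\qquad\text{for }A'\in\Delta_r .\tag{6}$$
Since $E\mathbf 1=0$, we have $E=EC$. Telescoping gives
$$F'_j=F_j+\rho\sum_{i<j}F'_i\,E\,F_{j-1-i}.\tag{7}$$

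**Lemma 2.** *Fix $\gamma\in(\kappa,1)$ with $\gamma\ge e^{-3/(4k)}$, and let $r\le(d+1)\lambda_c(\gamma-\kappa)/(16\alpha)$. For each $v$ and $A'\in\Delta_r$, there is $s\in[\frac12,\frac32]$ such that, for all $w$,*
$$\Big|y(v)f_w^{A'}(v)-s\,\frac{\langle y,w\rangle}{N}\Big|\le2\max_{j\le K}\gamma^{K-j}\|B_jw\|_\infty .$$

*Proof.* By (6), $\epsilon:=\rho|E|_{\rm sum}\le(\gamma-\kappa)/4$. Put $\Sigma=\sum_{j\le K}\gamma^{-j-1}|F_j|_{\max}$, and define $\Sigma'$ likewise from $F'_j$. We have $|F_j|_{\max}\le\kappa_N^j+1/N$ and $\gamma^{-K}\le N^{3/4+o(1)}$. Therefore $\Sigma\le(1+o(1))/(\gamma-\kappa)$. Equation (7) gives $\Sigma'\le\Sigma+\epsilon\Sigma'\Sigma$, so $\epsilon\Sigma'\le\frac13+o(1)\le\frac12$.

Apply (7) with $j=K$ to $w$, and substitute $F_iw=y\langle y,w\rangle/N+B_iw$. The terms containing $y$ give
$$s=1+\rho\,y(v)\sum_{i<K}(F'_iEy)(v),\qquad |s-1|\le\epsilon\Sigma' .$$
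The remaining terms are at most $(1+\epsilon\Sigma')\max_j\gamma^{K-j}\|B_jw\|_\infty$. ∎

## C ROBUST CLASSIFIERS HAVE NO PEAKS

The next lemma underlies both lower bounds. It makes no reference to the optimizer. For $w\ne0$, define
$$\mu=\frac{\|w\|_2}{\sqrt N},\qquad H(u)=\sum_{j=0}^K\kappa^{K-j}|(B_jw)(u)| .$$
Let $H^*(u)$ be the maximum of $H$ over $u$ and its neighbors. By (3) and the bounded degree,
$$\|H\|_2\le\|H^*\|_2\le N^{o(1)}\kappa^K\|w\|_2 .\tag{8}$$

**Lemma 3.** *Let $k<1/J_{\rm GD}$ and $r>0$. There is $c_0>0$ such that the following holds for each fixed $\delta\in(0,c_0)$. If $\mathrm{Err}_r(w)<\frac12-N^{-c_0}$, then for every node $u$,*
$$|f_w^A(u)|\le N^{o(1)}\big(N^{\delta}\mu+N^{-\delta}H^*(u)\big).$$
*It suffices to measure the error against insertions of one edge of weight $O(N^{-\delta})$.*

*Proof.* Write $h_j=F_jw$, so $f_w^A=h_K$ and $\rho Ph_j=h_{j+1}$. The depth condition gives $\kappa^K\ge N^{-1/2}$.

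*Step 1: two reference nodes.* Call $v$ *typical* if:

- its ball of radius $R=\lfloor\frac14\log_bN\rfloor$ is a tree;
- $H\le\mu$ within distance two of $v$;
- $\kappa^{-j}|B_j(v,u)|H(u)\le\mu$ for all $u$ and all $j\le K$.

At most $\sqrt N\log^2N$ nodes fail the first condition. By (3),
$$\sum_{v,u}\sum_{j\le K}\kappa^{-2j}B_j(v,u)^2H(u)^2\le N^{o(1)}\|H\|_2^2 .$$
By Markov's inequality and (8), the other two conditions thus fail for at most $N^{o(1)}\|H\|_2^2/\mu^2\le N^{1-kJ_{\rm GD}+o(1)}$ nodes. For small $c_0$, at most $N^{1-c_0}$ nodes are not typical. The hypothesis on the error then gives a typical, robustly classified node in each community. Call these nodes $v_+$ and $v_-$.

*Step 2: the response to one edge.* For $\ell\in\{0,1,2\}$, define
$$D_\ell=\sum_{j=0}^{K-1}p_j(\ell)\,h_{K-1-j}.$$
Put $\tau=N^{-\delta}$. We claim that, for all $u$,
$$|D_\ell(u)|\le N^{o(1)}\big(\mu/\tau+\tau H(u)\big).\tag{9}$$

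Let $\bar A=(A+I)/(d+1)$. Then $\bar Ah_i$ is a fixed linear combination of $h_i$ and $h_{i+1}$. Also $|\langle y,w\rangle|/N\le\mu$. Hence, for $i<K$ and every node $z$,
$$|h_i(z)|+|(\bar Ah_i)(z)|=O\big(\kappa^{i-K}(\mu+H(z))\big).\tag{10}$$
If $u$ is within distance two of $v_+$ or $v_-$, then $H(u)\le\mu$, and (9) follows from (10).

Otherwise, take $v\in\{v_+,v_-\}$ and a node $x$ at distance $\ell$ from $v$. Insert the edge $\{x,u\}$ with the weight $\varsigma$ that solves $\alpha\varsigma/(d+1+\varsigma)=\tau$. Only rows $x$ and $u$ of $E$ are nonzero, and
$$(Eh)(x)=\tau\big(h(u)-(\bar Ah)(x)\big),\qquad (Eh)(u)=\tau\big(h(x)-(\bar Ah)(u)\big).$$

We have $|E|_{\rm sum}\le4\tau$ and $|F_j|_{\max}\le N^{o(1)}\kappa^j$ for $j\le K$. By (7), the quantity $X=\max_{j\le K}\kappa^{-j}|F'_j|_{\max}$ satisfies $X\le N^{o(1)}(1+\tau X)$. Thus $X\le N^{o(1)}$. A second use of (7) gives $|F'_j-F_j|_{\max}\le\tau N^{o(1)}\kappa^j$.

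Take $c_0$ below $\frac12$ and below the constant in Lemma 1(c). Then $1/N\le\tau\kappa^j$, and
$$|F'_j(v,x)-p_j(\ell)|+|F'_j(v,u)-B_j(v,u)|\le\tau N^{o(1)}\kappa^j .\tag{11}$$
By (7), the attacked score at $v$ is
$$h_K(v)+\rho\sum_{j<K}\Big[F'_j(v,x)(Eh_{K-1-j})(x)+F'_j(v,u)(Eh_{K-1-j})(u)\Big].$$
By (10), (11), and $H(x)\le\mu$, the first product equals $\tau p_j(\ell)h_{K-1-j}(u)$ up to an error of $N^{o(1)}(\tau\mu+\tau^2H(u))$. By (10), (11), and the third condition of typicality, the second product obeys the same error bound. Finally, $|h_K(v)|\le2\mu$. Therefore
$$\big|f_w^{A'}(v)-\rho\tau D_\ell(u)\big|\le N^{o(1)}\big(\mu+\tau^2H(u)\big).$$
The main term is the same for $v_+$ and $v_-$. The attacked score is positive at $v_+$ and negative at $v_-$. These two inequalities prove (9).

*Step 3: recovering the score.* Let $\ell\in\{0,1\}$. On the tree, $p_{j+1}(\ell)$ is $\rho$ times a convex combination of $p_j(0),p_j(1),p_j(2)$, with coefficients independent of $j$. Hence
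$$\widetilde D_\ell:=\sum_{j=0}^{K-1}p_{j+1}(\ell)h_{K-1-j}$$
is $\rho$ times a convex combination of $D_0,D_1,D_2$. The following difference telescopes:
$$\rho PD_\ell-\widetilde D_\ell=p_0(\ell)h_K-p_K(\ell)h_0 .$$
Take $\ell=0$ and $\ell=1$ and apply (9). Both $|h_K(u)-p_K(0)h_0(u)|$ and $p_K(1)|h_0(u)|$ are then at most $N^{o(1)}(\mu/\tau+\tau H^*(u))$. One step of the tree recursion gives
$$p_K(0)\le\rho\big(p_{K-1}(0)+p_{K-1}(1)\big)\le\frac{d+1}{\alpha}\,p_K(1).$$
The bound on $h_K(u)$ follows. ∎

## D PROOF OF THEOREM 1

**Part (i).** Apply Lemma 2 with $\gamma=\max\{\kappa(\theta),e^{-3/(4k)}\}$. It allows the budget $r(\theta)$, because
$$r(\theta)=\frac{(d+1)\lambda_c(\kappa(\theta)-\kappa)}{16\alpha}.$$
By Lemma 1(a) and admissibility, its error term is at most $N^{\theta+o(1)}\gamma^K\|w\|_\infty\le N^{-c}\|w\|_\infty$. This holds for every $w$, so each attacked feature vector has the form
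$$y(v)F'_K(v,\cdot)=s\,y/N+\zeta,\qquad s\in[\tfrac12,\tfrac32],\quad\|\zeta\|_1\le N^{-c}.\tag{12}$$

The negative gradient is an average of positive multiples of such vectors. At $t=1$, all the multiples equal $\frac12$. Thus
$$-g_t=s_t\,(y/N+\zeta_t),\qquad s_t>0,\quad s_1\ge\tfrac14,\quad\|\zeta_t\|_1\le2N^{-c}.$$
Call $u$ *bad* if $|\zeta_t(u)|>1/(2N)$ for some $t\le T$. At most $4TN^{1-c}$ nodes are bad.

At any other node $u$, all negative gradients have the sign of $y(u)$, and so do all Adam updates. Moreover $|g_1(u)|\ge1/(8N)$, so the first update has size
$$\frac{\eta|g_1(u)|}{|g_1(u)|+\varepsilon_0}\ge\frac\eta9 .$$
Using (1) at the bad nodes,
$$\langle y,w_T\rangle/N\ge(1-4TN^{-c})\,\eta/9-4c_\beta\eta T^2N^{-c}\ge\eta/10 .$$
By (12), every attacked margin is at least $\eta/20-c_\beta\eta TN^{-c}>0$.

**Part (ii).** Let $v$ be the labeled node and put $\varphi=y(v)\varphi_v$. Every negative gradient is a positive multiple of $\varphi$, and the first is $\varphi/2$. Each update of coordinate $u$ therefore has the sign of $\varphi(u)$. Keeping only the first update and using Lemma 1(b) with $\omega>0$,
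$$|f_{w_T}^A(v)|\ge\eta\sum_u\frac{\varphi(u)^2}{|\varphi(u)|+2\varepsilon_0}\ge\eta\big(\|\varphi\|_1-2N\varepsilon_0\big)\ge\eta N^{\omega-o(1)}.$$
By (1), $\mu\le\|w_T\|_\infty\le\eta N^{o(1)}$. Lemma 1(a) at $\theta_0$, together with $\kappa\le\kappa(\theta_0)$, gives $H\le\eta N^{\omega+o(1)}$ at every node. The conclusion of Lemma 3 thus fails at $v$ for $\delta<\min\{\omega,c_0\}$. That lemma applies because $k<1/J_{\rm Ad}<1/J_{\rm GD}$. Hence $\mathrm{Err}_r(w_T)\ge\frac12-N^{-c_0}$. ∎

## E PROOFS OF THEOREM 2 AND COROLLARY 1

We first show that no linear combination of training features can cancel the peaks. Let $S$ be the set of labeled nodes.

**Lemma 4.** *Fix $a<1$ and $\delta>0$. With probability tending to one, every $z$ supported on $S$ satisfies $\|B_Kz\|_2\ge N^{-\delta}\kappa^K\|z\|_2$.*

*Proof.* Fix an integer $m$ with $(m+1)(1-a)>1$, and fix $\lambda_1\in(0,\lambda)$.

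*The tree.* Let $P_{\mathbb T}$ be the filter on the $d$-regular tree, and let $\mathcal Q$ be its spectral projection onto $[\lambda_1,\lambda]$. The spectral measure $\nu$ of a single node is an affine image of the Kesten–McKay law (McKay, 1981). It has a positive density on $(\psi(-2\sqrt b),\lambda)$.

On the tree, $M_\ell=\pi_\ell(P_{\mathbb T})$ for a polynomial $\pi_\ell$. Functions of $P_{\mathbb T}$ have kernels that depend only on distance. A finitely supported $z\ne0$ therefore has spectral measure
$$\Big(\sum_{x,x'}z(x)z(x')\,\pi_{\mathrm{dist}(x,x')}\Big)\,d\nu .$$
The polynomial in parentheses is nonzero, since the total mass is $\|z\|_2^2$. It cannot vanish on an interval, so $\langle z,\mathcal Qz\rangle>0$.

We claim that $\langle z,\mathcal Qz\rangle\ge c_1\|z\|_2^2$ for all $z$ supported on at most $m$ nodes, with $c_1=c_1(m,\lambda_1)>0$. Suppose instead that the form tends to zero along a sequence of such unit vectors. Pass to a subsequence on which the coefficients converge and each pairwise distance is constant or tends to infinity. The rows of $\mathcal Q$ are square summable, so its entries tend to zero with distance. The limit of the form is thus a sum of forms on finite clusters. At least one cluster has nonzero coefficients, so the limit is positive. This contradiction proves the claim.

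It follows that $\|P_{\mathbb T}^jz\|_2^2\ge c_1\lambda_1^{2j}\|z\|_2^2$ for these $z$ and all $j$.

*The graph.* Fix $j$, and link two nodes when their distance is at most $2j$. There are $O(N)$ linked-connected sets of $m+1$ nodes, and each lies in $S$ with probability at most $(n/N)^{m+1}$. With probability tending to one, every component of $S$ thus has at most $m$ nodes. By Assumption 1, with probability tending to one, every labeled node also has a tree as its ball of radius $(2m+1)j$.

On these events, the images under $P^j$ of different components have disjoint supports, and each is computed inside a tree. Hence $\|P^jz\|_2^2\ge c_1\lambda_1^{2j}\|z\|_2^2$ for all $z$ supported on $S$. Also $\|\Pi z\|_2^2\le(2n/N)\|z\|_2^2$. Therefore
$$\|P^j(I-\Pi)z\|_2^2\ge\tfrac12c_1\lambda_1^{2j}\|z\|_2^2 .$$
Jensen's inequality for the spectral measure of $z$ under $P(I-\Pi)$ gives
$$\|P^K(I-\Pi)z\|_2^2\ge(c_1/2)^{K/j}\lambda_1^{2K}\|z\|_2^2 .$$
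Choose $\lambda_1$ close to $\lambda$, and then choose $j$ large. ∎

**Theorem 2(i).** Since $a\ge0$, we have $k<1/J_{\rm GD}$. Fix $\delta\in(0,c_0)$ with $4\delta<1-kJ_{\rm GD}-a$, and work on the event of Lemma 4 with $\delta/2$.

The zero vector has error one. Any other vector in the training span is $w=F_Kz$, with $z\neq0$ supported on $S$. Let $f_S$ be the restriction of $f_w^A=F_Kw$ to $S$. Then $\|w\|_2^2=\langle z,F_Kw\rangle\le\|z\|_2\|f_S\|_2$. By orthogonality, $\|w\|_2\ge\|B_Kz\|_2$. Hence
$$\|f_S\|_2\ge N^{-\delta/2}\kappa^K\|w\|_2 .$$
Suppose that $\mathrm{Err}_r(w)<\frac12-N^{-c_0}$. Since $\kappa^K=N^{-kJ_{\rm GD}/2+o(1)}$, Lemma 3 and (8) give
$$\|f_S\|_2\le N^{o(1)}\big(N^\delta\sqrt{n/N}+N^{-\delta}\kappa^K\big)\|w\|_2\le N^{-\delta+o(1)}\kappa^K\|w\|_2 .$$
This is a contradiction.

For a rotation-equivariant learner, write its output as $w_\parallel+w_\perp$ relative to the training span. Reflection in that span fixes the data, so $w_\parallel-w_\perp$ has the same conditional law. A node robustly classified by both vectors is robustly classified by their average. Hence
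$$\mathrm{Err}_r(w_\parallel)\le\mathrm{Err}_r(w_\parallel+w_\perp)+\mathrm{Err}_r(w_\parallel-w_\perp).$$
Taking expectations gives the bound $\frac14-o(1)$.

**Theorem 2(ii).** The first iterate is a positive multiple of $w=\frac Nn\sum_iy(v_i)\varphi_{v_i}$. It satisfies $\langle y,w\rangle/N=1$ and
$$(B_jw)(u)=\frac Nn\sum_{i=1}^ny(v_i)B_{j+K}(u,v_i).$$
The summands are independent, and they have mean zero because $B_{j+K}y=0$. By (3), they are bounded by $\kappa_N^{j+K}$, and their total variance is at most $\kappa_N^{2(j+K)}$. Bernstein's inequality and a union bound show that, with probability tending to one,
$$\|B_jw\|_\infty\le N^{1-a+o(1)}\kappa^{j+K}\qquad\text{for all }j\le K.$$

The error term in Lemma 2 is then at most $N^{1-a+o(1)}(\gamma\kappa)^K$. If $\kappa\ge e^{-3/(4k)}$, take $\gamma$ slightly above $\kappa$. Otherwise take $\gamma=e^{-3/(4k)}$. In both cases the error is $o(1)$, so every attacked margin is at least $\frac12-o(1)$ for the budget in Lemma 2. ∎

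**Remark 1.** With one labeled node $v$, the first iterate has scores proportional to $y/N+y(v)B_{2K}(v,\cdot)$. For an admissible $\theta$, Lemma 1(a) gives $\|B_{2K}(v,\cdot)\|_1=o(1)$. Thus only $o(N)$ signs differ from $y$. ∎

**Corollary 1.** We have $1-\alpha+\alpha\chi\le\lambda_c\le1$ and $\lambda\ge1-\alpha$. Hence $J_{\rm GD}\le2\log\frac1{1-\alpha}$.

Take $\theta=\log(2/\chi)/\log b$. As $d\to\infty$, we have $\lambda(\theta)\to1-\alpha+\alpha\chi/2$ and $r(\theta)/d\to\chi/32$. For large $d$, it follows that $r(\theta)\ge\chi d/40$ and $\log\kappa(\theta)\le-c_2$, where $c_2>0$ depends only on $\alpha$ and $\chi$.

Put $k=2\theta/c_2$. Then $\theta$ is admissible, and $kJ_{\rm GD}=O(1/\log d)<\delta$ for large $d$. Apply Theorem 1(i), and apply Theorem 2(i) with $a=1-\delta$. ∎

## F PROOF OF THEOREM 3

Let $h_j$ denote the clean states, and let $B\le N^{o(1)}$ bound the embedding norms. Put $e_j(v)=\|h_j(v)-\bar h_j^{\,y(v)}\|$.

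*Step 1: uniform contraction.* We show that
$$\max_ve_j(v)\le N^{\theta+o(1)}\gamma^j\qquad(j\le K).\tag{13}$$
In this step, norms use the uniform probability measure on nodes, and $q=1/\theta$.

Each layer maps community-constant states to community-constant states, and the community means are the best such approximation in $L^2$. As in Oono & Suzuki (2020), this gives $\|e_j\|_2\le B(L\lambda_N)^j$.

Fix an integer $m$. Run the next $m$ layers from the state $\Pi h_j$. The result is community-constant, and its pointwise distance from $h_{j+m}$ is at most $L^mP^me_j$. Since $\Pi$ is a contraction in $L^q$ and $\|\Pi e_j\|_\infty\le\sqrt2\|e_j\|_2$,
$$\|e_{j+m}\|_q\le2L^m\|P^me_j\|_q\le2L^m\Big(\|P^m(I-\Pi)\|_{q\to q}\|e_j\|_q+\sqrt2\|e_j\|_2\Big).$$
Apply Riesz–Thorin interpolation to (4) and $\|M_\ell(I-\Pi)\|_{\infty\to\infty}\le2$, and then use (5). This gives
$$\|P^m(I-\Pi)\|_{q\to q}\le2(m+1)\lambda(\theta)^m+o(1).$$

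Fix $\gamma_1>\gamma$, and choose $m$ so that $2L^m\|P^m(I-\Pi)\|_{q\to q}\le\gamma_1^m/2$ for large $N$. Since $L\lambda_N\le\gamma_1$, the numbers $x_j=\|e_j\|_q/(B\gamma_1^j)$ satisfy $x_{j+m}\le x_j/2+O(1)$. They are $O(1)$ for $j<m$, and hence for all $j$. Finally, $\max_ve_j(v)\le N^\theta\|e_j\|_q$. Letting $\gamma_1\downarrow\gamma$ proves (13).

*Step 2: the attack.* Put $\epsilon=|E|_{\rm sum}$. By (6),
$$\epsilon\le\frac{r}{r(\theta)}\cdot\frac{\lambda(\theta)-\lambda}{4}.$$
Let $\pi_j=P(A')^j(v,\cdot)$, and let $\zeta_j$ be the Euclidean norm of $\pi_j(I-\Pi)$. Since $\pi_j$ is a probability vector, $\max\pi_j\le\zeta_j+2/N$. From $\pi_{j+1}=\pi_jP+\pi_jE$, we get $\zeta_{j+1}\le\lambda_N\zeta_j+\epsilon(\zeta_j+2/N)$. Therefore
$$\max\pi_j\le(\lambda_N+\epsilon)^j+O(1/N).$$

The attacked states $h'_j$ satisfy the pointwise inequality
$$\|h'_{j+1}-h_{j+1}\|\le L\,P(A')\|h'_j-h_j\|+L\|Eh_j\| .$$
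Unrolling it gives
$$|h'_K(v)-h_K(v)|\le\sum_{j<K}L^{j+1}(\max\pi_j)\sum_x\|(Eh_{K-1-j})(x)\| .$$
We have $\sum_x\|(Eh_i)(x)\|\le\epsilon L^iB$. The $O(1/N)$ terms thus contribute $O(KL^KB/N)$, which is $o(1)$ because $k\log L<1$.

For the other terms, $E\mathbf 1=0$ gives
$$\sum_x\|(Eh_i)(x)\|\le\epsilon\big(\tfrac12\|\bar h_i^+-\bar h_i^-\|+\max e_i\big).$$
Moreover,
$$\sum_{j\ge0}\epsilon L^{j+1}(\lambda_N+\epsilon)^j\gamma^{-j-1}=\frac{\epsilon}{\lambda(\theta)-\lambda_N-\epsilon}\le\frac{r}{2r(\theta)} .$$
By (13), $\gamma^{K-i}\max e_i\le N^{\theta+k\log\gamma+o(1)}=o(1)$ for all $i\le K$. Combining these estimates proves $|h'_K(v)-\bar h_K^{\,y(v)}|\le\Xi$.

*Step 3: the gap.* The adversarial loss of an example is within $\Xi$ of the loss evaluated at its community's mean score. The latter lies in $[0,1]$ and depends only on the example's community and label. Its empirical and population means differ by at most the total variation distance $Z$ between the two laws on these four cells. If the cells have probabilities $\varpi_1,\dots,\varpi_4$, then
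$$\mathbb EZ\le\tfrac12\sum_i\sqrt{\varpi_i/n}\le n^{-1/2}.$$
∎
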